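# A SHORT PROOF OF THE MINIMAX KERNEL THEOREM FOR BIASED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Mao (1996, *Ann. Inst. Statist. Math.*, **48**, 451–467) found an asymptotically minimax kernel and bandwidth for Jones's estimate of a density at a point from a selection biased sample. They also showed that the estimate of Bhattacharyya *et al.* cannot do better. Their densities live on a compact interval and satisfy a Lipschitz condition of order $0<\alpha\le1$ at an interior point. The known weight function is bounded away from zero and infinity and has one-sided limits at that point. This paper gives a short, self-contained proof under the same assumptions. Two densities and the Cauchy–Schwarz inequality yield the sharp lower bound for both estimates and all kernels and bandwidths at once. When the kernel may be chosen freely at each sample size, the two minimax risks are exactly equal.

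*Key words and phrases:* Selection bias, minimax kernel, pointwise mean squared error, ratio estimate, two-point bound.

## 1. Introduction

Suppose that a density $f$ on $[a,b]$, $0\le a<b<\infty$, is observed only through independent variables $X_1,\dots,X_n$ with common density

$$g(t)=w(t)f(t)/\mu_f,\qquad \mu_f=\int_a^b w(t)f(t)\,dt, \tag{1.1}$$

where $w$ is a known positive measurable function. For a point $x\in(a,b)$, a kernel $K$ and a bandwidth $h>0$, the estimates of $f(x)$ due to Bhattacharyya *et al.* (1988) and Jones (1991) are, respectively,

$$\tilde f_n(x)=\frac{1}{nh\hat\nu_n w(x)}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad 
\hat f_n(x)=\frac1{nh\hat\nu_n}\sum_{i=1}^n\frac1{w(X_i)}K\Big(\frac{x-X_i}{h}\Big), \tag{1.2}$$

with $\hat\nu_n=n^{-1}\sum_i 1/w(X_i)$.

Fix $C>0$ and $0<\alpha\le1$, and put $d(t)=C|t-x|^\alpha$. Let $\mathcal F$ be the family of probability densities on $[a,b]$ such that

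$$|f(t)-f(x)|\le d(t)\qquad\text{for all }t\in[a,b]. \tag{1.3}$$

The risk of an estimate $T$ is $R(T,f)=E_g[T-f(x)]^2$, and the two minimax risks are

$$\rho_n(\hat f;x)=\inf_{K,h}\sup_{f\in\mathcal F}R(\hat f_n(x),f),\qquad
\rho_n(\tilde f;x)=\inf_{K,h}\sup_{f\in\mathcal F}R(\tilde f_n(x),f).$$

The infima run over all $h>0$ and all real measurable $K$. Smaller classes of kernels are covered by Remark 3.2.

For direct samples, minimax kernels go back to Sacks and Ylvisaker (1981), and Donoho and Liu (1991) connected them with hardest one-dimensional subfamilies. For biased samples, Wu (1995) treated $w(t)=t$ and $\alpha=1$. Wu and Mao (1996, Theorem 3.1) allowed every $0<\alpha\le 1$ and every $w$ that is bounded away from $0$ and $\infty$ and has one-sided limits at $x$. They determined $\rho_n(\hat f;x)$ asymptotically, gave a kernel and a bandwidth attaining it, and showed that $\rho_n(\tilde f;x)$ is asymptotically no smaller. We know of no other proof of that theorem. The later sharp results of Efromovich (2004) concern a different problem, integrated risk over Sobolev classes.

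The purpose of this paper is to prove the whole theorem of Wu and Mao by an elementary argument, which has three features. First, both estimates in (1.2) belong to one family of ratios, so they need not be treated separately. Second, the risk of such a ratio is given by a simple quadratic expression, up to a relative error that is uniform in the kernel, the bandwidth and the density. No preliminary screening of kernels or bandwidths is therefore required. Third, the lower bound uses the same two densities for every kernel, so there is no least favorable risk to compute for a general kernel and no variational problem to solve. The idea of using such a pair comes from minimax linear estimation; see Ibragimov and Khas'minskii (1984) and Donoho and Liu (1991).

Section 2 introduces the family of ratios, and Section 3 states the theorem. Section 4 compares the argument with earlier ones. The proofs are in Section 5.

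## 2. Preliminary results

The conditions on the weight function are those of Wu and Mao, and they are in force throughout.

**ASSUMPTION A.** There are constants $m$ and $M$ with $0<m\le w(t)\le M<\infty$ on $[a,b]$.

**ASSUMPTION B.** The limits $w(x_+)=\lim_{t\downarrow x}w(t)$ and $w(x_-)=\lim_{t\uparrow x}w(t)$ exist.

Functions of $t$ are integrated over $[a,b]$, and $y_+=\max(y,0)$. Write

$$L=\frac Mm,\qquad \bar w=\frac{w(x_+)+w(x_-)}2,\qquad P=\sup_{f\in\mathcal F}f(x)\mu_f .$$

The constant $P$ is the one that Wu and Mao denote by $p_0\mu_0$. Integrating (1.3) gives $f(x)\le(b-a)^{-1}+C(b-a)^\alpha$ on $\mathcal F$. Since $m\le\mu_f\le M$ and $\mathcal F$ contains the uniform density, $0<P<\infty$.

For a real measurable function $k$ on $[a,b]$, let

$$T_k=\frac{\sum_i k(X_i)/w(X_i)}{\sum_i1/w(X_i)}.$$

If $k(t)=h^{-1}K((x-t)/h)$, then $\hat f_n(x)=T_k$ and $\tilde f_n(x)=T_{kw/w(x)}$. As $K$ varies, both $k$ and $kw/w(x)$ run through all measurable functions on $[a,b]$. Hence, for every $n$,

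$$\rho_n(\hat f;x)=\rho_n(\tilde f;x)=\inf_k\sup_{f\in\mathcal F}R(T_k,f). \tag{2.1}$$

When $\int k^2f<\infty$, define $Q(k,f)=B(k,f)^2+S(k,f)$, where

$$B(k,f)=\int kf-f(x),\qquad S(k,f)=\frac{\mu_f}{n}\int\big(k-f(x)\big)^2\frac fw .$$

The next lemma allows $Q$ to stand in for the risk, even under the infimum in (2.1).

**LEMMA 2.1.** *Under Assumption A, let $n\ge1$, $f\in\mathcal F$, and let $k$ be measurable. If $\int k^2f=\infty$, then $R(T_k,f)=\infty$. Otherwise*

$$\Big|\sqrt{R(T_k,f)}-\sqrt{Q(k,f)}\Big|\le\frac{3L^2}{\sqrt n}\sqrt{Q(k,f)}. \tag{2.2}$$

## 3. Minimax risks

Set

$$r=\frac{2\alpha}{2\alpha+1},\qquad s=\frac{\alpha+1}{2\alpha},\qquad K_0(u)=\big(1-|u/s|^\alpha\big)_+ .$$

In this notation, the kernels and the bandwidth in (3.3)–(3.5) of Wu and Mao are

$$K_{opt}(u)=\begin{cases}w(x_+)K_0(u)/\bar w,&u<0,\\ w(x_-)K_0(u)/\bar w,&u\ge0,\end{cases}
\qquad K_{opt*}(u)=\frac{w(x)}{\bar w}K_0(u), \tag{3.1}$$

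$$h_{opt}=\left[\frac{(2\alpha+1)P}{n\bar wC^2s^{2\alpha}}\right]^{1/(2\alpha+1)}. \tag{3.2}$$

Let $\hat f_{K_{opt},h_{opt}}(x)$ be the estimate $\hat f_n(x)$ with this kernel and bandwidth. Their theorem also involves the functional

$$\begin{aligned}\Gamma(h,K)={}&C^2h^{2\alpha}\left[\frac{w(x_+)}{w(x)}\int_{-\infty}^0|K(u)||u|^\alpha du+\frac{w(x_-)}{w(x)}\int_0^\infty|K(u)||u|^\alpha du\right]^2\\
&+\frac P{nh}\left[\frac{w(x_+)}{w(x)^2}\int_{-\infty}^0K(u)^2du+\frac{w(x_-)}{w(x)^2}\int_0^\infty K(u)^2du\right].\end{aligned} \tag{3.3}$$

**THEOREM 3.1.** *Let $0<\alpha\le1$ and $a<x<b$, and let Assumptions A and B hold. Then $(K_{opt},h_{opt})$ is asymptotically minimax for $\hat f_n(x)$ over $\mathcal F$. More precisely,*

$$\begin{aligned}\lim_{n\to\infty}n^r\rho_n(\tilde f;x)&=\lim_{n\to\infty}n^r\,\Gamma(h_{opt},K_{opt*})=\lim_{n\to\infty}n^r\rho_n(\hat f;x)\\
&=\lim_{n\to\infty}n^r\sup_{f\in\mathcal F}R\big(\hat f_{K_{opt},h_{opt}}(x),f\big)=\Lambda,\end{aligned} \tag{3.4}$$

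*where*

$$\Lambda=\Big(\frac{C^2}{2\alpha+1}\Big)^{1-r}\Big(\frac{sP}{\bar w}\Big)^{r}.$$

*Remark 3.1.* This is Theorem 3.1 of Wu and Mao, in which the first relation of (3.4) appears as "$\ge$". Their constant equals $\Lambda$ because $(2\alpha)^{-r}+(2\alpha)^{1-r}=(2\alpha+1)(2\alpha)^{-r}$. Their printed definition of $\Gamma$ lacks the square on the first bracket of (3.3). This is a misprint: the term is a squared bias, and without the square their stated equality fails already at $\alpha=1$.

*Remark 3.2.* The lower bound is proved for all $k$, and the upper bound uses the single kernel $K_{opt}$. Hence, if the infima are restricted to any class of kernels containing $K_{opt}$, the assertions about $\hat f_n$ are unchanged and $\liminf n^r\rho_n(\tilde f;x)\ge\Lambda$. For the same reason, no kernel held fixed as $n$ grows can improve on $\Lambda$ for either estimate, whatever the bandwidths.

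*Remark 3.3.* Remark 3.4 of Wu and Mao argues that $\tilde f_n$ can be strictly worse than $\hat f_n$. The calculation there holds the kernel fixed as $n$ grows. For the unrestricted risks $\rho_n$, (2.1) rules out a strict inequality. Indeed, $\tilde f_n$ attains $\Lambda$ with the bandwidth $h_{opt}$ and the kernel $w(x)K_{opt}(u)/w(x-h_{opt}u)$, which in general depends on $n$.

## 4. Comparison of proofs

Table 1 lists the stages of the original proof and what takes their place here. The first and last stages are not proved in the 1996 paper, which refers to technical reports for the details.

*Table 1. The two proofs of Theorem 3.1.*

| Wu and Mao (1996) | This paper |
|---|---|
| Necessary conditions on $(K,h)$ and removal of $\hat\nu_n$ (their Theorem 2.1) | One moment inequality, valid for all $k$ |
| Construction of a maximizer of $f(x)\mu_f$ from the level sets of $w$, with a continuity argument (their Lemma 5.1) | Truncation of any near-maximizer |
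| The maximum risk of each kernel, using densities adapted to its signs (their Lemma 3.1) | A pair $f\pm\phi$ that does not depend on the kernel |
| Reduction to $K\ge0$, optimization in $h$, and a Lagrangian argument in $K$ | The Cauchy–Schwarz inequality |
| A parallel analysis of $\tilde f_n$ | The identity (2.1) |

The longer route gives additional information, such as the maximum risk of a suboptimal kernel. That information is not part of Theorem 3.1 and is not rederived here.

The tools used below are classical. Linearizing a ratio is standard in survey sampling (Cochran (1977)). Borrajo *et al.* (2017) carry it out for Jones's estimate with length biased data and a fixed kernel and density, and Agapiou *et al.* (2017) give nonasymptotic upper bounds for such ratios in importance sampling. What is needed here is the two-sided relative form (2.2). The Cauchy–Schwarz step is of the type used by Hammersley (1950) and Chapman and Robbins (1951).

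The closest antecedent of the lower bound is the hardest subfamily method of Donoho and Liu (1991). Polyanskiy and Wu (2019) explain by convex duality why two-point bounds are tight up to constant factors. These results concern linear functionals, whereas $f(x)$ is in general a nonlinear functional of $g$ and $T_k$ is a nonlinear estimate. The proof below invokes none of them and needs no modulus of continuity or minimax theorem.

## 5. Proofs

We begin with a lemma that makes room for perturbations at $x$. Call $f\in\mathcal F$ *flat* if, for some $\epsilon>0$,

$$f(t)\ge\epsilon\quad\text{and}\quad|f(t)-f(x)|\le(d(t)-\epsilon)_+\qquad\text{for all }t\in[a,b]. \tag{5.1}$$

**LEMMA 5.1.** *The supremum of $f(x)\mu_f$ over the flat densities equals $P$.*

PROOF. It suffices to approximate uniformly any $f\in\mathcal F$ with $p=f(x)>0$. For $0<\epsilon<p$, let

$$q=\min\{f,\ p-\epsilon+(d-\epsilon)_+\}\ge0 .$$

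Then $q(x)=p-\epsilon$. From $p-d\le f\le p+d$ we get

$$|q-q(x)|\le(d-\epsilon)_+,\qquad 0\le f-q\le2\epsilon,$$

and $q<f$ wherever $d<\epsilon$. The average $c$ of $f-q$ over $[a,b]$ thus lies in $(0,2\epsilon]$. So $q+c$ is a density within $2\epsilon$ of $f$, and it satisfies (5.1) with $\min(c,\epsilon)$ in place of $\epsilon$. □

PROOF OF LEMMA 2.1. Bars over random variables denote sample means, and $\|\cdot\|$ is the $L^2$ norm of a random variable. Put

$$V_i=\mu_f/w(X_i),\qquad Z_i=V_i\,\big(k(X_i)-f(x)\big).$$

Then $EV_i=1$, $L^{-1}\le V_i\le L$ and $T_k-f(x)=\bar Z/\bar V$. If the risk is finite, then $\bar Z$ is square integrable. By independence and Fubini's theorem so is $Z_1$, which means that $\int k^2f<\infty$. This proves the first assertion.

Now let $\int k^2f<\infty$, so that $EZ_1=B$ and $EZ_1^2=nS$. The variables $Y_i=Z_i-B$ and $U_i=V_i-1$ have mean zero, and $|U_i|\le L$. Expanding the product gives

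$$E\,\bar Y^2\bar U^2=\frac{nE(Y_1^2U_1^2)+n(n-1)\big[EY_1^2\,EU_1^2+2(EY_1U_1)^2\big]}{n^4}\le\frac{3L^2EY_1^2}{n^2}=\frac{3L^2}{n}\|\bar Y\|^2 .$$

Since $\|\bar U\|\le L/\sqrt n$ and $B^2+\|\bar Y\|^2=\|\bar Z\|^2$, it follows that

$$\big\|\bar Z/\bar V-\bar Z\big\|\le L\|\bar Z\bar U\|\le\frac{L^2}{\sqrt n}\big(|B|+\sqrt3\,\|\bar Y\|\big)\le\frac{2L^2}{\sqrt n}\|\bar Z\| .$$

Finally, $\|\bar Z\|^2=Q-B^2/n$, so $(1-1/n)\sqrt Q\le\|\bar Z\|\le\sqrt Q$. The triangle inequality gives (2.2). □

PROOF OF THEOREM 3.1. Write $h=h_{opt}$, and take $n$ so large that $I=[x-sh,x+sh]\subset[a,b]$. Let $v(t)=w(x_+)$ for $t>x$ and $v(t)=w(x_-)$ for $t\le x$. By Assumption B, $w/v\to1$ uniformly on $I\setminus\{x\}$ as $n\to\infty$. Put

$$\eta=C(sh)^\alpha,\qquad\psi(t)=(\eta-d(t))_+=\eta K_0\Big(\frac{x-t}h\Big).$$

The function $\psi$ vanishes outside $I$ and is symmetric about $x$. Since $\int_{-s}^sK_0(u)\,du=1$ and $\int_{-s}^sK_0(u)^2du=r$,

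$$\int v\psi=\bar w\eta h,\qquad\int v\psi^2=r\bar w\eta^2h. \tag{5.2}$$

Since $1-r=1/(2\alpha+1)$, the choice (3.2) of $h$ gives

$$\frac P{n\bar wh}=(1-r)\eta^2=\Lambda n^{-r}. \tag{5.3}$$

*The upper bound.* We have $\hat f_{K_{opt},h_{opt}}(x)=T_{k_n}$ with $k_n=v\psi/(\bar w\eta h)\ge0$. Because $d=\eta-\psi$ on $I$, (5.2) and (5.3) yield

$$\int k_n=1,\qquad\int k_nd=(1-r)\eta,\qquad\frac Pn\int\frac{k_n^2}v=r(1-r)\eta^2 .$$

The substitution $t=x-hu$ in (3.3) now shows that

$$\Gamma(h,K_{opt*})=\Big(\int k_nd\Big)^2+\frac Pn\int\frac{k_n^2}v=(1-r)\eta^2=\Lambda n^{-r}. \tag{5.4}$$

For every $f\in\mathcal F$, (1.3) and $\int k_n=1$ give $|B(k_n,f)|\le\int k_nd$. Also $(k_n-f(x))^2\le k_n^2+f(x)^2$, and $\mu_ff\le P+M\eta$ on $I$. Hence, uniformly over $\mathcal F$,

$$S(k_n,f)\le\frac{P+M\eta}n\int\frac{k_n^2}w+\frac{Lf(x)^2}n=(1+o(1))\frac Pn\int\frac{k_n^2}v+O(n^{-1}).$$

By (5.4), Lemma 2.1 and $r<1$,

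$$\limsup_{n\to\infty}\,n^r\sup_{f\in\mathcal F}R(T_{k_n},f)\le\Lambda. \tag{5.5}$$

*The lower bound.* Fix a flat density $f_0$, with $\epsilon$ as in (5.1). Let $c=\eta h/(b-a)$ be the average of $\psi$ over $[a,b]$, and on that interval set

$$\phi=\psi-c,\qquad f_\pm=f_0\pm\phi .$$

Then $\int\phi=0$ and $|\phi|\le\eta$. Once $\eta\le\epsilon/2$, the functions $f_\pm$ are densities bounded below by $\epsilon/2$. They belong to $\mathcal F$, because

$$|f_\pm-f_\pm(x)|\le(d-\epsilon)_++\min(d,\eta)\le d .$$

Define

$$J=\max_\pm\ n\int\frac{w\,\phi^2}{\mu_{f_\pm}f_\pm},$$

which does not depend on any kernel. We have $\phi^2\le\psi^2+c^2$. By (5.2) and (5.3), $n\int v\psi^2=2\alpha P$ and $nc^2=O(h)$. Moreover $\mu_{f_\pm}f_\pm$ is at least $m\epsilon/2$ on $[a,b]$ and tends to $\mu_{f_0}f_0(x)$ uniformly on $I$. Therefore

$$J\le\frac{2\alpha P}{\mu_{f_0}f_0(x)}+o(1). \tag{5.6}$$

Now take any measurable $k$. If $\int k^2=\infty$, its risk at $f_\pm$ is infinite by Lemma 2.1. Otherwise

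$$B(k,f_-)-B(k,f_+)=2\Big(\phi(x)-\int k\phi\Big),$$

so one of the two densities, say $f_*$, satisfies $|B(k,f_*)|\ge\phi(x)-\int k\phi$. Using $\int\phi=0$ and then the Cauchy–Schwarz inequality twice,

$$\phi(x)\le|B(k,f_*)|+\int\big(k-f_*(x)\big)\phi\le|B(k,f_*)|+\sqrt{S(k,f_*)\,J}\le\sqrt{Q(k,f_*)\,(1+J)} .$$

Here $\phi(x)=\eta-c=(1+o(1))\eta$, and $n^r\eta^2=(1+2\alpha)\Lambda$ by (5.3). Since (2.2) is uniform in $k$, (5.6) gives

$$\liminf_{n\to\infty}\,n^r\inf_k\sup_{f\in\mathcal F}R(T_k,f)\ge\frac{(1+2\alpha)\Lambda}{1+2\alpha P/(\mu_{f_0}f_0(x))}.$$

By Lemma 5.1, the right side can be made arbitrarily close to $\Lambda$. Together with (2.1), (5.4) and (5.5), this proves (3.4). □
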